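\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bI}{\mathbf{I}}
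\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\zt}{\tilde z}
\newcommand{\cB}{\mathcal B}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{On the Number of Matrix--Vector Products Needed for Maximum-Likelihood MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether approximate message passing (AMP) with a hard slicer, or any other detector built on matrix--vector products, can reach the maximum-likelihood (ML) solution of a large multiple-input multiple-output (MIMO) system.
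The setting is a real Gaussian channel with $K$ inputs, any finite alphabet, any fixed load and any fixed signal-to-noise ratio.
We first show that, for every $\gamma\to\infty$ with $\gamma=o(K)$, there are $e^{c\gamma}$ candidates whose cost is within $\gamma$ of the minimum and which differ pairwise in a constant fraction of their symbols.
We then prove that, for every $\delta>0$, any adaptive detector that uses at most $K^{1-\delta}$ products with the channel matrix and its transpose disagrees with the ML solution in a constant fraction of the symbols, with probability tending to one.
Since $K$ products reveal the matrix, the exponent is optimal.
The bound requires no continuity or stability of the detector, no limit on its computation and no hardness conjecture.
It therefore applies to AMP with arbitrary denoisers, memory and Onsager coefficients, over a nearly linear number of iterations.
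\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{donoho2009,bayati2011} estimates $K$ unknowns from noisy linear measurements at the price of two matrix--vector products per iteration.
With a proximal map as its denoiser, it can also serve as an optimizer.
With soft thresholding, for instance, it reaches the LASSO solution to any fixed mean-square accuracy after a number of iterations that does not grow with $K$ \cite{bayati2012}.
In multiple-input multiple-output (MIMO) systems, the corresponding problem is maximum-likelihood (ML) detection, i.e., least squares over a finite alphabet, and the proximal map is the hard slicer.

Ranasinghe, Takahashi and Abreu \cite{ranasinghe2026} recently proved that AMP with such discontinuous denoisers obeys state evolution for a fixed number of iterations, once a boundary term is added to its Onsager coefficient.
Liu, Adhikari and Pandit \cite{liu2026} obtained an analogous result for vector AMP applied to non-convex M-estimation.
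For binary symbols, the fixed-point equation of the state evolution in \cite{ranasinghe2026} is the replica-symmetric equation for the ML detector \cite{tanaka2002}, \cite[eq.~(5)]{thrampoulidis2019}.
It is thus natural to ask whether slicer-AMP, possibly with damping, annealing or restarts, approaches the ML solution if it is run for long enough.

Known results on ML detection do not decide this question.
The problem is NP-hard in the worst case \cite{verdu1989}, and sphere decoding has exponential expected complexity at a fixed signal-to-noise ratio (SNR) \cite{jalden2005}, but neither fact constrains iterative detectors on random channels.
On the positive side, square binary systems can be decoded exactly in polynomial time when the SNR is at least $2\log K$ \cite{papailiopoulos2026}, and, at fixed SNR and moderate load, Bayes-optimal AMP attains the error rate of the symbol-wise optimal detector \cite{jeon2015}.

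General lower bounds are not sufficient either.
The optimality of AMP among first-order methods \cite{celentano2020} concerns the estimation error after a fixed number of iterations.
Overlap-gap arguments \cite{gamarnik2021} require the output to be stable under perturbations of the input, which cannot be assumed for a long run of hard decisions.
Bounds for arbitrary adaptive matrix--vector products are available for eigenvectors and linear systems \cite{simchowitz2018,braverman2020,derezinski2026}, but there a polynomial number of products is forced by a small spectral gap, poor conditioning or a high target accuracy.

Against this background, the present work makes the following contributions:
\begin{itemize}
\item We prove that, at every fixed load and SNR, a detector with $K^{1-\delta}$ adaptive products cannot come within Hamming distance $o(K)$ of the ML solution (Theorem~\ref{thm:main}). In particular, no variant of AMP does so within $K^{1-\delta}$ iterations (Corollary~\ref{cor:amp}).
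\item We show that a cost window of any diverging sublinear width $\gamma$ above the minimum contains $e^{c\gamma}$ candidates at linear distance from one another (Theorem~\ref{thm:valleys}). The proof turns the boundary term into a counting argument.
\item We show that bounded vectors near a subspace of dimension $K^{1-\delta}$ can have only few well-separated correlations with a Gaussian matrix of comparable width (Lemma~\ref{lem:rigid}). This is what prevents a detector from tracking all these candidates at once.
\end{itemize}

\emph{Notation:} We write $\norm\cdot$, $\op\cdot$ and $\fro\cdot$ for the Euclidean, spectral and Frobenius norms, $\norm\cdot_1$ for the sum of the absolute entries, and $\ip{\cdot,\cdot}$ for the entrywise inner product.
The Hamming distance is $d_{\rm H}$, and $\bP_\cV$ and $\bP_\cV^\perp$ are the orthogonal projections onto a subspace $\cV$ and its complement.
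Further, $u_\pm\triangleq\max\{\pm u,0\}$, the variable $\zt$ is standard normal with density $\varphi$, and scalar functions are applied entry by entry.
A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.
The abbreviation w.h.p.\ means with probability tending to one as $K\to\infty$, and $K$ is always taken large.
Unless stated otherwise, $c,C>0$ may change from line to line and depend only on the parameters of Assumption~\ref{ass}.

\section{ML Detection and Matrix--Vector Detectors}\label{sec:model}
\begin{assumption}\label{ass}
The observation is $\by=\bH\bx+\bz\in\R^N$, where $\sqrt N\bH$ is an $N\times K$ standard Gaussian matrix, $\bz\sim\mathcal N(\mathbf 0,\sigma_z^2\bI)$, $\bx\in[-R,R]^K$, and the three are independent.
The load $\alpha=K/N\in(0,\infty)$, the noise level $\sigma_z>0$, the bound $R$ and the alphabet $\cM=\{a_1<\dots<a_M\}\subset[-R,R]$, with $M\ge2$, are fixed.
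\end{assumption}

In detection, $\bx\in\cM^K$, but this is not needed.
We condition on $\bx$ throughout, and all estimates are uniform in it.
The cost of a candidate $\bs\in\cM^K$, the almost surely unique ML solution, and the set of near-minimizers are
\begin{gather*}
F(\bs)\triangleq\norm{\by-\bH\bs}^2,\qquad \bs^\star\triangleq\arg\min_{\bs\in\cM^K}F(\bs),\\
\cL_\gamma\triangleq\{\bs\in\cM^K:F(\bs)\le F(\bs^\star)+\gamma\}.
\end{gather*}

\begin{definition}[$T$-product detector]\label{def:det}
A \emph{$T$-product detector} receives $\by$ and an independent random seed, and makes at most $T$ queries.
A right query $\bv$ returns $\bH\bv$, and a left query $\bu$ returns $\bH\tp\bu$.
The detector then outputs at most $T$ vectors of $\R^K$, whose span is denoted by $\hat\cV$.
Queries and outputs are arbitrary measurable functions of everything seen before.
\end{definition}

For example, $T$ iterations of AMP,
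\begin{equation}\label{eq:amp}
\begin{aligned}
\br^t&=\by-\bH\bx^{t-1}+\alpha b_{t-1}\br^{t-1},\\
\bx^t&=\eta_t(\bx^{t-1}+\bH\tp\br^t),
\end{aligned}
\end{equation}
started from $\bx^0=\br^0=\mathbf 0$, form a $2T$-product detector.
The denoisers $\eta_t:\R^K\to\R^K$ and the coefficients $b_t$ may be random, discontinuous and dependent on the whole past.

We use three standard facts \cite{vershynin2018,davidson2001}.
An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.
For an $n\times d$ standard Gaussian matrix $\bG$, with probability at least $1-2e^{-u^2/2}$, all unit $\bv$ satisfy $|\norm{\bG\bv}-\sqrt n|\le\sqrt d+u$.
Lastly, a chi-square variable satisfies
\begin{equation}\label{eq:chi}
\Pr(\chi^2_n\le un)\le(eu)^{n/2},\qquad 0<u<1.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\bJ\triangleq\bH\tp\bH-\bI$ and $\rho(u)\triangleq C\sqrt{u\log(e/u)}$, with $C$ large. W.h.p., every $d\times d$ principal submatrix of $\bJ$ has spectral norm at most $\rho(d/K)$, for all $d\le K$. Moreover, $\op\bH\le C$, $\norm\bz^2\le CK$, and $cK\le F(\bs)\le CK$ for all $\bs\in\cM^K$.
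\end{lemma}
\begin{proof}
Apply the second fact with $u^2=Cd\log(eK/d)$ to each of the at most $(eK/d)^d$ sets of $d$ columns.
Together with the law of large numbers for $\norm\bz^2$, this gives the upper bounds.
Since $\by-\bH\bs$ has independent centered Gaussian entries with a common variance of at least $\sigma_z^2$, the lower bound follows from \eqref{eq:chi} and a union bound over the $M^K$ candidates.
\end{proof}

In the analysis, we also reveal $\bx$ and $\bz$ to the detector and count $\bH\bx$ as its first query, which determines $\by$.
The \emph{transcript} consists of $\bx$, $\bz$, the seed and the answers received so far.

\begin{lemma}[Gaussian conditioning, cf.\ \cite{bolthausen2014,bayati2011}]\label{lem:cond}
At any stage, let $\cU$ and $\cV$ be the spans of the left and right queries. Given the transcript, $\bH-\bP_\cU^\perp\bH\bP_\cV^\perp$ is known, and $\bP_\cU^\perp\bH\bP_\cV^\perp$ has the law of $\bP_\cU^\perp\bH'\bP_\cV^\perp$, where $\bH'$ is an independent copy of $\bH$.
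\end{lemma}
\begin{proof}
By induction, the next query is fixed given the transcript.
In suitable orthonormal bases, it reveals at most one row or column of the unexplored block, and the remaining entries are independent of it.
\end{proof}

\section{Margins and the Boundary Term}\label{sec:margins}
For a piecewise constant function, the right-hand side of Stein's identity consists of the boundary term alone, which adds up each jump weighted by the input density there \cite[Lemma~2]{ranasinghe2026}.
The ML solution is a piecewise constant function of the data, so one may ask which of its jumps produce this term.
The obvious candidates are changes of a single symbol, which are governed by the following quantities.

\begin{definition}[Margins]
For $\bs\in\cM^K$, let $\br\triangleq\by-\bH\bs$ and $\bq\triangleq\bH\tp\br$.
A pair $(k,e)$, with $e=\pm1$, is \emph{admissible} if $s_k$ has a neighbour in $\cM$ in direction $e$, which we write as $s_k+2e\omega_{k,e}$.
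Its \emph{margin} is
\[
m_{k,e}\triangleq\omega_{k,e}-eq_k,
\]
the signed distance from $s_k+q_k$ to the slicer threshold between the two symbols.
\end{definition}

Let $\bs+\bd\in\cM^K$ and $e_k=\mathrm{sign}(d_k)$.
Expanding the square gives $F(\bs+\bd)-F(\bs)=\sum_k(d_k^2-2d_kq_k)+\bd\tp\bJ\bd$, and hence
\begin{equation}\label{eq:expand}
F(\bs+\bd)-F(\bs)\ge2\sum_{k:d_k\ne0}|d_k|\,m_{k,e_k}+\bd\tp\bJ\bd,
\end{equation}
with equality if every changed symbol moves to a neighbour.
If an index has two margins, their sum is at least the smallest spacing of $\cM$, so at most one of them is small.

The next lemma shows that the margins of a near-minimizer have zero density at the threshold.
It is a version of the pseudogap argument of Palmer and Pond for spin glasses \cite{palmer1979}, with an exponent that suffices for our purposes.

\begin{lemma}[Few small margins]\label{lem:gap}
Let $\gamma=o(K)$. For every sufficiently small fixed $h>0$, w.h.p., each $\bs\in\cL_\gamma$ has at most $Ch^{4/3}K$ margins $m_{k,e}\le h$.
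\end{lemma}
\begin{proof}
Fix a small $u>0$, and let $\ell=\lceil u^{-1/2}\rceil$, $j=\lfloor uK/\ell\rfloor$ and $n=\ell j$.
Call $\bd\in\R^K$ a \emph{pattern} if it has exactly $2n$ non-zero entries, each of the form $\pm(a_{i+1}-a_i)$.
There are at most $\exp(Cn\log(1/u))$ patterns.
Split the support of a pattern, in increasing order, into sets $A_1,\dots,A_\ell$ of size $j$ and a set $B$ of size $n$.
With $\bd^i$ the restriction of $\bd$ to $A_i$ and $\bh_k$ the columns of $\bH$, put
\[
X\triangleq\sum_{i=1}^\ell\sum_{k\in B}\big(d_k\bh_k\tp\bH\bd^i\big)_-.
\]

Condition on the columns in $\bigcup_iA_i$, and suppose that their Gram matrix has its spectrum in $[1/2,2]$, as it does for all patterns on the event of Lemma~\ref{lem:basic}.
Then $X$ has mean at least $cn\ell\sqrt{j/N}$, and it is $Cn/\sqrt N$-Lipschitz in $(\sqrt N\bh_k)_{k\in B}$.
It thus falls below half its mean with probability at most $2e^{-c\ell n}$.
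For small $u$, a union bound shows that, w.h.p., every pattern has an index $i$ and a set $B'\subset B$ with
\begin{equation}\label{eq:cross}
\sum_{k\in B'}d_k\bh_k\tp\bH\bd^i\le-cn\sqrt{j/N}\le-cnu^{3/4}.
\end{equation}

Now suppose that $\bs\in\cL_\gamma$ has $2n$ margins at most $h$, and let $\bd$ be the pattern of the corresponding moves.
Make all the moves in $A_i$, and make each move in $B'$ independently with probability $p=u^{3/8}$.
By the equality case of \eqref{eq:expand}, by \eqref{eq:cross} and by Lemma~\ref{lem:basic}, the expected change of $F$ is at most
\begin{align*}
&Ch(j+pn)-cpnu^{3/4}+Cj\rho(j/K)+Cp^2n\rho(u)+o(K)\\
&\quad\le pn\big[Ch-cu^{3/4}+Cu^{7/8}\sqrt{\log(1/u)}+o(1)\big],
\end{align*}
where the $o(K)$ term comes from the diagonal of $\bJ$.
If $u=C'h^{4/3}$, with $C'$ large and $h$ small, this is at most a negative constant times $K$, which contradicts $\bs\in\cL_\gamma$.
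Hence there are fewer than $2uK$ such margins.
\end{proof}

\begin{lemma}[Contracted differences]\label{lem:contract}
Let $\gamma=o(K)$ and $\kappa>0$. There is $\kappa'>0$ such that, w.h.p., all $\bs,\bs'\in\cL_\gamma$ with $d_{\rm H}(\bs,\bs')\ge\kappa K$ satisfy
\[
\norm{\bH(\bs-\bs')}\le\norm{\bs-\bs'}-\kappa'\sqrt K.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:expand} with $\bd=\bs'-\bs$.
By Lemma~\ref{lem:gap} with a small $h$, at least $\kappa K/2$ of the margins in the sum exceed $h$, and they contribute at least $c\kappa hK$.
By the same lemma with any smaller fixed $h'$, at most $Ch'^{4/3}K$ margins are negative.
These satisfy $|m_{k,e}|\le|q_k|$, and $\norm\bq^2\le CK$, so by Cauchy--Schwarz they contribute at least $-Ch'^{2/3}K$.
For small $h'$, we obtain $\norm{\bH\bd}^2\le\norm\bd^2-c\kappa hK/2$, and the claim follows from $\norm\bd\le2R\sqrt K$.
\end{proof}

Lemma~\ref{lem:gap} suggests that changes of a few symbols cannot supply the boundary term of $\bs^\star$, which would then have to come from jumps to distant candidates.
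Theorem~\ref{thm:valleys} below is the rigorous form of this observation.

\section{The Matrix--Vector Complexity of ML Detection}\label{sec:theorem}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every $\delta\in(0,1)$, there is $\nu>0$ such that, for every sequence of $T$-product detectors with $T\le K^{1-\delta}$, w.h.p.,
\begin{equation}\label{eq:main}
\norm{\bP_{\hat\cV}^\perp\,\bs}^2\ge\nu K\qquad\text{for all }\bs\in\cL_{K^{\delta/3}}.
\end{equation}
In particular, w.h.p., any output $\hat\bx\in\cM^K$ satisfies
\[
d_{\rm H}(\hat\bx,\bs^\star)\ge\frac{\nu K}{4R^2}\quad\text{and}\quad F(\hat\bx)>F(\bs^\star)+K^{\delta/3}.
\]
This holds even if the detector is given $\bx$ and $\bz$.
\end{theorem}

\begin{corollary}\label{cor:amp}
Under Assumption~\ref{ass}:
(i) for every $\delta\in(0,1)$, there is $\nu>0$ such that AMP \eqref{eq:amp}, with any denoisers and coefficients, satisfies $\norm{\bx^t-\bs^\star}^2\ge\nu K$ for all $t\le K^{1-\delta}$, w.h.p.;
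(ii) the least number of products with which $\bs^\star$ can be found with probability at least $1/2$, either exactly or up to $o(K)$ symbols, is $K^{1-o(1)}$.
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:main} with $\delta/2$ to the detector that outputs all the iterates.
For (ii), the theorem gives the lower bound, while querying the $K$ columns and searching exhaustively gives the upper bound.
\end{proof}

Theorem~\ref{thm:main} rests on the following property of the cost itself.

\begin{theorem}\label{thm:valleys}
Let Assumption~\ref{ass} hold. There are $\kappa,c_0>0$ such that, whenever $\gamma\to\infty$ and $\gamma=o(K)$, w.h.p., $\cL_\gamma$ contains at least $e^{c_0\gamma}$ candidates at pairwise Hamming distances greater than $\kappa K$.
\end{theorem}

Since $\gamma$ may diverge arbitrarily slowly, the log-likelihood gap between $\bs^\star$ and the best candidate at distance at least $\kappa K/2$ from it is bounded in probability, however high the fixed SNR is.

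\begin{remark}[Relation to spin glasses]
Multiple valleys are known for Gaussian spin glasses, in energy windows that are a small or vanishing fraction of the total energy \cite{chatterjee2014,ding2015,chen2018}.
An exponential growth of their number in windows of order one \cite{mezard1985}, and a response to external fields carried by large jumps \cite{ledoussal2010}, are predictions of the replica method.
Theorem~\ref{thm:valleys} proves such growth, as a lower bound, for ML detection.
The narrow window is essential here, because a detector with $K^{1-\delta}$ products leaves us a cost budget of only about $K^{\delta/2}$.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} bounds the number of products, and not the running time.
It does not cover detectors that read all entries of $\bH$ or invert matrices exactly.
It also does not compare symbol error rates, which the ML detector does not minimize, so it is consistent with \cite{jeon2015} and with the good performance of slicer-AMP in \cite{ranasinghe2026}.
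The constant $\nu$ depends on $\delta$ and on the SNR, and may be very small.
Finally, the case $\bx=\mathbf 0$ is allowed, so the theorem also applies to quantizing an independent Gaussian vector with the codebook $\bH\cM^K$.
\end{remark}

\section{Proof of Theorem~\ref{thm:valleys}}\label{sec:valleys}
We move each realization slightly, increasing the few small margins of its ML solution and decreasing the moderate ones.
The solution then remains optimal within a linear radius, while the probability is multiplied by $e^{c\gamma}$.
Since the total probability is one, many realizations must share an image, and their ML solutions are the required candidates.

\begin{proof}[Proof of Theorem~\ref{thm:valleys}]\quad

\emph{Step 1 (The map):}
On the event of Lemma~\ref{lem:basic}, $\norm\bq^2\le CK$.
There is therefore a constant $A\ge1$ such that at least $K/2$ margins of $\bs^\star$ are smaller than $A$.
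By \eqref{eq:expand} for a single move, all its margins are at least $-C\rho(1/K)\ge-1$.
For constants $\lambda>0$ and small $h>0$, chosen in Step~2, define the Lipschitz function
\[
f(m)\triangleq2\min\{1,(2-m/h)_+\}-\big(e^{-\lambda m_+}-e^{-\lambda A}\big)_+.
\]
Then $|f|\le2$, $f\ge1$ on $(-\infty,h]$, $f\le0$ on $[2h,\infty)$, and $f=0$ on $[A,\infty)$.

For a fixed $\bs\in\cM^K$, let $\psi_k\triangleq-\sum_ee\,f(m_{k,e})$, where the sum is over the admissible directions.
This is a function of $q_k$ alone, with derivative $\sum_ef'(m_{k,e})$ almost everywhere, and
\begin{equation}\label{eq:psi}
|\psi_k|\le4,\qquad -e\psi_k\ge1\ \text{ if }m_{k,e}\le h,
\end{equation}
because the opposite margin, if there is one, then exceeds $2h$.

The change of coordinates from $(\bz,\bH)$ to $(\br,\bH)$, with $\br=\bz-\bH(\bs-\bx)$, preserves volume.
In these coordinates, and for a sequence $\epsilon\to0$ chosen in Step~4, define
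\begin{equation}\label{eq:map}
\Psi_\bs(\br,\bH)\triangleq\big(\br,\ \bH+\epsilon\,\br\bpsi\tp/\norm\br^2\big).
\end{equation}
For fixed $\br\ne\mathbf 0$, this changes only the components of the columns along $\br$, through the increasing bi-Lipschitz maps $q_k\mapsto q_k+\epsilon\psi_k$.
Hence $\Psi_\bs$ is injective, and the logarithm of its Jacobian is $\epsilon\sum_{k,e}f'(m_{k,e})+\mathcal O(\epsilon^2K)$.

Call a realization \emph{regular} if its minimizer is unique, if the conclusions of Lemma~\ref{lem:basic} hold, and if $\bs^\star$ has at most $Ch^{4/3}K$ margins $m_{k,e}\le2h$.
By Lemma~\ref{lem:gap}, this happens w.h.p.
In Steps~2--3, we apply $\Psi_\bs$ to a regular realization with $\bs^\star=\bs$, so that $cK\le\norm\br^2\le CK$.

\emph{Step 2 (Gain in probability):}
Up to a constant, the log-density of $(\br,\bH)$ is $-N\fro\bH^2/2-\norm{\br+\bH(\bs-\bx)}^2/(2\sigma_z^2)$.
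Under \eqref{eq:map}, it changes by
\[
-\frac{\epsilon}{\norm\br^2}\Big[N\ip{\bq,\bpsi}+\frac{\ip{\bz,\br}}{\sigma_z^2}\ip{\bs-\bx,\bpsi}\Big]+\mathcal O(\epsilon^2K).
\]
If $f(m_{k,e})\ne0$, then $-1\le m_{k,e}<A$, and so $|q_k|\le C$.
The first-order term is therefore at least $-C_1\epsilon\sum_{k,e}|f(m_{k,e})|$, with $C_1$ independent of $\lambda$ and $h$.

Set $\lambda=C_1+1$.
Then $f'-C_1|f|$ is at least $e^{-\lambda A}$ on $(2h,A)$, is zero beyond $A$, and is at least $-2/h-2C_1$ below $2h$.
By regularity, for $h$ small enough,
\begin{align*}
\sum_{k,e}(f'-C_1|f|)(m_{k,e})&\ge\Big[e^{-\lambda A}\big(\tfrac12-Ch^{4/3}\big)-Ch^{1/3}\Big]K\\
&\ge2c_1K,
\end{align*}
with $c_1>0$.
We now fix such an $h$.
Since $\epsilon\to0$, the change-of-variables formula gives
\begin{equation}\label{eq:gain}
\Pr\big(\Psi_\bs(\cB)\big)\ge e^{c_1\epsilon K}\Pr(\cB)
\end{equation}
for every Borel set $\cB$ of regular realizations with $\bs^\star=\bs$.

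\emph{Step 3 (Local optimality is preserved):}
Let $F_\Psi$ be the cost of the image.
For $\bs+\bd\in\cM^K$,
\begin{multline}\label{eq:newcost}
F_\Psi(\bs+\bd)-F(\bs+\bd)\\
=-2\epsilon\ip{\bpsi,\bd}\Big(1-\frac{\ip{\bq,\bd}}{\norm\br^2}\Big)+\frac{\epsilon^2\ip{\bpsi,\bd}^2}{\norm\br^2}.
\end{multline}
In particular, $F_\Psi(\bs)=F(\bs)$, and
\begin{equation}\label{eq:close}
|F_\Psi-F|\le C_2\epsilon K\quad\text{on }\cM^K.
\end{equation}

We claim that, for a small constant $\kappa$, $F_\Psi(\bs+\bd)>F_\Psi(\bs)$ whenever $\bd$ has between $1$ and $\kappa K$ non-zero entries.
For such $\bd$, we have $|\ip{\bq,\bd}|/\norm\br^2\le C\sqrt\kappa\le1/2$.
Let $w$ be the sum of $|d_k|$ over the indices with $m_{k,e_k}>h$.
If $w<\norm\bd_1/5$, then \eqref{eq:psi} gives $-\ip{\bpsi,\bd}\ge\norm\bd_1-5w>0$.
Thus \eqref{eq:newcost} is positive, and the claim follows from $F(\bs+\bd)\ge F(\bs)$.
Otherwise, \eqref{eq:expand} and Lemma~\ref{lem:basic} give, for small $\kappa$,
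\[
F(\bs+\bd)-F(\bs)\ge2hw-C\rho(\kappa)\norm\bd_1\ge h\norm\bd_1/5,
\]
whereas \eqref{eq:newcost} is at least $-12\epsilon\norm\bd_1$.
Since $\epsilon\to0$, the claim holds in this case too.

\emph{Step 4 (Counting preimages):}
Let $\epsilon=\gamma/(4C_2K)$ and $c_0=c_1/(8C_2)$.
Let $\cB_\bs$ be the set of regular realizations with $\bs^\star=\bs$ for which the conclusion of the theorem fails.
Suppose that one point lies in $\Psi_{\bs^i}(\cB_{\bs^i})$ for distinct $\bs^1,\dots,\bs^n$.
By Step~3, each $\bs^i$ is the strict minimizer of the cost at this point within Hamming radius $\kappa K$, so the $\bs^i$ are more than $\kappa K$ apart.
By \eqref{eq:close}, each is within $2C_2\epsilon K$ of the minimum at this point, and hence within $4C_2\epsilon K=\gamma$ of the minimum at the preimage in $\cB_{\bs^1}$.
The definition of $\cB_{\bs^1}$ then forces $n<e^{c_0\gamma}$.
Summing \eqref{eq:gain} over $\bs$ yields
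\[
e^{2c_0\gamma}\sum_\bs\Pr(\cB_\bs)\le\sum_\bs\Pr\big(\Psi_\bs(\cB_\bs)\big)\le e^{c_0\gamma}.
\]
The conclusion therefore fails with probability at most $e^{-c_0\gamma}+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We stretch the unexplored part of $\bH$ by a factor too close to one to be detected, in the spirit of the perturbation method of \cite{chatterjee2019}.
This penalizes the candidates far from the span of the queries.
If the detector had succeeded, all near-minimizers of the stretched problem would lie close to that span, and Theorem~\ref{thm:valleys} would supply more of them than the next lemma allows.
Its proof uses a test function orthogonal to low-degree polynomials and the decay of powers of small inner products, two devices familiar from lower bounds on approximate rank \cite{sherstov2011,alon2009}.

\begin{lemma}[Bounded vectors near a subspace]\label{lem:rigid}
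For all $\delta,\theta\in(0,1)$ and $\kappa,R>0$, there is $\nu_0>0$ such that a $K\times t$ standard Gaussian matrix $\bG$ with $t\le K^{1-\delta}$ has the following property w.h.p.
For every subspace $\cV\subset\R^K$ of dimension at most $t$, every set $\cS\subset[-R,R]^K$ with
\[
\norm{\bP_\cV^\perp\bs}^2\le\nu_0K,\qquad\norm{\bG\tp(\bs-\bs')}\ge\kappa K
\]
for all distinct $\bs,\bs'\in\cS$ has fewer than $\exp(K^\theta)$ elements.
\end{lemma}
\begin{proof}
In this proof, constants depend on $\delta,\theta,\kappa,R$, and we work on the event $\op\bG\le2\sqrt K$.
Let $n=\lceil K^{1-\delta/2}\rceil$, and let $\cW$ be the class of $t\times n$ matrices $\bW$ with unit columns $\bw_i$ such that
\begin{equation}\label{eq:class}
\begin{gathered}
|\ip{\bw_i,\bw_j}|\le K^{-\theta/4}\quad(i\ne j),\\
\mathrm{rank}(\bW)\,\op\bW^2\le nK^{\delta/3}.
\end{gathered}
\end{equation}
Set $p=\lceil4/\theta\rceil$, $B=\lceil4/\delta\rceil$, $\kappa_1=\kappa/(4\sqrt B)$ and $\kappa_2=\kappa_1/(16R)$.

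\emph{(a) A test function.}
Take smooth compactly supported $\pi_1,\dots,\pi_{p-1}$ with $\int u^j\pi_i(u)\,du=\mathbf 1\{i=j\}$ for $0\le j<p$.
They exist because the monomials are linearly independent.
Put
\[
\chi(u)\triangleq\frac1{\varphi(u)}\sum_{i=1}^{p-1}\frac{\E[\zt^{i+1}]}{L^{i+1}}\,\pi_i(u/L),\qquad\phi(u)\triangleq u-\chi(u).
\]
Then $\E[\zt^j\phi(\zt)]=0$ for $0\le j<p$, and $\E|\chi(\zt)|=\mathcal O(1/L)$.
Fix $L$ such that $\E|\chi(\zt)|\le\kappa_2$.
The function $\chi$ is bounded, and both $\chi$ and $\phi$ are Lipschitz.

\emph{(b) Two uniform bounds.}
Let $\norm\bX_{(t)}\triangleq\max_{\dim\cV\le t}\fro{\bP_\cV\bX}$.
We show that, w.h.p., all $\bW\in\cW$ satisfy
\begin{equation}\label{eq:uniform}
\begin{aligned}
\norm{\chi(\bG\bW)}_1&\le2\kappa_2Kn,\\
\norm{\phi(\bG\bW)}_{(t)}&\le2\kappa_2\sqrt{Kn}.
\end{aligned}
\end{equation}
For a fixed unit $\bw$, the quantity $\norm{\chi(\bG\bw)}_1/K$ exceeds $3\kappa_2/2$ with probability at most $2e^{-cK}$, and it is $C$-Lipschitz in $\bw$.
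A net of the sphere with $e^{Ct}$ points thus gives the first bound.

For the second, fix $\bW\in\cW$ and let $\bX=\phi(\bG\bW)$.
Its rows are independent, with a common second-moment matrix $\bm\Gamma$.
The Hermite expansion of $\phi$ has no terms of degree below $p$, so Mehler's formula gives $|\Gamma_{ij}|\le C|\ip{\bw_i,\bw_j}|^p\le C/K$ for $i\ne j$.
Hence $\fro{\bm\Gamma}^2\le Cn$, and
\[
\E\fro{\bX\bX\tp}^2\le K^2\fro{\bm\Gamma}^2+CKn^2\le CK^2n.
\]
As $\norm\bX_{(t)}^2\le\sqrt t\,\fro{\bX\bX\tp}$, it follows that $\E\norm\bX_{(t)}^2\le CK\sqrt{tn}=o(Kn)$.

Moreover, $\norm\bX_{(t)}$ is $C\op\bW$-Lipschitz in $\bG$.
If $\bW$ has rank $d$, then \eqref{eq:class} shows that $\norm\bX_{(t)}>\kappa_2\sqrt{Kn}$ with probability at most $2\exp(-cdK^{1-\delta/3})$.
Each such $\bW$ is the product of a $t\times d$ and a $d\times n$ matrix with entries in $[-1,1]$.
Discretizing these entries shows that the rank-$d$ members of $\cW$ contain a $1$-net of themselves, in Frobenius norm, with at most $\exp(Cdn\log K)$ points.
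Since $n\log K=o(K^{1-\delta/3})$, a union bound over the nets and over $d\ge1$ applies.
Passing to the nearest net point changes $\norm\bX_{(t)}$ by at most $C\sqrt K$, which proves \eqref{eq:uniform}.

\emph{(c) A well-spread subset.}
Fix $\bG$ satisfying \eqref{eq:uniform}, and suppose that $\cS$ violates the lemma.
The points $\bG\tp\bs/K$ are $\kappa$-separated and lie in the ball of radius $2R$ about the origin.
Let $\beta=K^{-\theta/3}$, and repeat the following operation.
Suppose that the current points lie in a ball with center $\bc$ and radius $\varrho$, and that, for some unit $\bv$, more than a fraction $K^{-3}$ of them satisfy $\ip{\bv,\bG\tp\bs/K-\bc}>\beta$.
Keep only these points, which lie in the ball with center $\bc+\beta\bv$ and squared radius $\varrho^2-\beta^2$.

The process stops after at most $4R^2/\beta^2$ operations, leaving at least $\exp(K^\theta-CK^{2\theta/3}\log K)\ge2$ points.
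Let $\bs$ be uniform on the remaining set, and let $\bxi=\bG\tp\bs/K-\bc$, with $\bc$ the final center.
Then $\norm\bxi\le2R$, $\norm\bc\le4R$, and
\begin{equation}\label{eq:spread}
\Pr\big(|\ip{\bv,\bxi}|>\beta\big)\le2K^{-3}\quad\text{for all unit }\bv.
\end{equation}
At most one point has $\norm\bxi<\kappa/2$, so $\E\norm\bxi^2\ge\kappa^2/8$.

\emph{(d) A matrix in $\cW$.}
The $i$-th largest eigenvalue of $\E[\bxi\bxi\tp]$ is at most $4R^2/i$.
Split the indices into the $B$ ranges $[r,rK^{\delta/4})$, with $r=1,K^{\delta/4},K^{\delta/2},\dots$.
For one of them, with $r\le t$, the projection $\bP$ onto the corresponding eigenvectors satisfies $\E\norm{\bP\bxi}^2\ge2\kappa_1^2$.
Together with \eqref{eq:spread}, this shows that the event
\[
\norm{\bP\bxi}\ge\kappa_1,\qquad|\ip{\bP\bc,\bxi}|\le4R\beta
\]
has probability at least $c$.
Condition on it, and let $\bw=\bP\bxi/\norm{\bP\bxi}$.
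Then $\op{\E[\bw\bw\tp]}\le C/r$, and
\begin{equation}\label{eq:corr}
\frac{\ip{\bs,\bG\bw}}K=\norm{\bP\bxi}+\frac{\ip{\bP\bc,\bxi}}{\norm{\bP\bxi}}\ge\frac{\kappa_1}2.
\end{equation}

Draw $n$ independent copies of $(\bs,\bw)$, and use them as the columns of $\bS$ and $\bW$.
By \eqref{eq:spread}, all inner products of distinct columns of $\bW$ are at most $\beta/\kappa_1$ in absolute value, except with probability $Cn^2K^{-3}=o(1)$.
The matrix Chernoff bound \cite{tropp2012} states that a sum of independent positive semidefinite $t\times t$ matrices of norm at most one, whose mean has norm at most $\mu$, has norm above $6\mu$ with probability at most $t2^{-6\mu}$.
Since $n/r\ge K^{\delta/2}$, it gives $\op\bW^2\le Cn/r$ with probability $1-o(1)$.
As $\mathrm{rank}(\bW)\le rK^{\delta/4}$, some draw has $\bW\in\cW$.

\emph{(e) Contradiction.}
For this draw, \eqref{eq:corr} and \eqref{eq:uniform} give
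\begin{align*}
\tfrac12\kappa_1Kn&\le\ip{\bS,\chi(\bG\bW)}+\ip{\bS,\bP_\cV\phi(\bG\bW)}\\
&\qquad+\ip{\bP_\cV^\perp\bS,\phi(\bG\bW)}\\
&\le\big[4R\kappa_2+\sqrt{\nu_0}\,(2+\sup|\chi|)\big]Kn.
\end{align*}
Since $4R\kappa_2=\kappa_1/4$, and $\chi$ does not depend on $\nu_0$, this is false for small $\nu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\quad

\emph{Step 1 (Normal form):}
We may take $T=\lfloor K^{1-\delta}\rfloor$.
As in Section~\ref{sec:model}, the detector knows $\bx$ and $\bz$, and first queries $\bx$.
When it has finished, we add right queries spanning $\hat\cV$, and pad them until the span $\cV$ of all right queries has dimension $2T+1$.
We then add left queries spanning $\bz$ and $\bH\cV$, and pad them until the span $\cU$ of all left queries has dimension $t=3T+2$.
Thus
\begin{equation}\label{eq:closed}
\bx\in\cV,\quad\hat\cV\subset\cV,\quad\bz\in\cU,\quad\bH\cV\subset\cU.
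\end{equation}
By Gram--Schmidt, which preserves the information received, we may assume that the right queries $\bv_i$ are orthonormal, and likewise the left queries $\bu_j$.
Let $\bV$ and $\bU$ be the matrices with these columns.

By \eqref{eq:closed}, $\bP_\cU^\perp\bH=\bP_\cU^\perp\bH\bP_\cV^\perp$ is the unexplored block.
Lemma~\ref{lem:cond}, \eqref{eq:chi} and a union bound therefore give the lower bound in
\begin{equation}\label{eq:ridge}
c\norm{\bP_\cV^\perp\bs}^2\le\norm{\bP_\cU^\perp\bH\bs}^2\le C\norm{\bP_\cV^\perp\bs}^2,\qquad\bs\in\cM^K,
\end{equation}
w.h.p., and the upper bound follows from $\op\bH\le C$.

\emph{Step 2 (The explored part):}
As in \cite{li2024}, we complete the new part of each answer to a full Gaussian vector.
Write $j\prec i$ if $\bu_j$ is queried before $\bv_i$, and $i\prec j$ otherwise.
Let $\bm\Xi$ be an independent $t\times(2T+1)$ standard Gaussian matrix, and put
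\begin{align*}
\bg'_i&\triangleq\sqrt N\Big(\bI-\sum_{j\prec i}\bu_j\bu_j\tp\Big)\bH\bv_i+\sum_{j\prec i}\Xi_{ji}\bu_j,\\
\bg_j&\triangleq\sqrt N\Big(\bI-\sum_{i\prec j}\bv_i\bv_i\tp\Big)\bH\tp\bu_j+\sum_{i\prec j}\Xi_{ji}\bv_i.
\end{align*}
Each entry of $\bm\Xi$ is used exactly once.
By Lemma~\ref{lem:cond}, each of these vectors is standard Gaussian given everything before it, so the matrices $\bG'$ and $\bG$ with these columns are standard Gaussian.

The product $\bg_j\tp\bv_i$ equals $\sqrt N\bu_j\tp\bH\bv_i$ if $j\prec i$, and $\Xi_{ji}$ otherwise.
Consequently,
\[
\sqrt N\,\bH\bV=\bG'+\bU\bG\tp\bV-\bU\bm\Xi.
\]
W.h.p., the smallest singular value of $\bG'$ is $(1-o(1))\sqrt N$, $\op{\bm\Xi}=o(\sqrt N)$ and $\op\bG\le2\sqrt K$.
Hence
\begin{equation}\label{eq:explored}
\frac{\norm{\bG\tp\bd}}{\sqrt N}\ge(1-o(1))\norm\bd-\norm{\bH\bd},\qquad\bd\in\cV.
\end{equation}

\emph{Step 3 (Stretching the unexplored part):}
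Let $\epsilon=K^{-1+2\delta/5}$ and
\[
\tilde\bH\triangleq\bP_\cU\bH+\sqrt{1+\epsilon}\,\bP_\cU^\perp\bH.
\]
By \eqref{eq:closed}, $\tilde\bH$ gives the same answers as $\bH$ to all queries, and the same $\by$, which lies in $\cU$.
Its cost is therefore
\begin{equation}\label{eq:stretched}
\tilde F(\bs)\triangleq\norm{\by-\tilde\bH\bs}^2=F(\bs)+\epsilon\norm{\bP_\cU^\perp\bH\bs}^2.
\end{equation}

We compare the law of $(\bz,\tilde\bH)$ with that of $\sqrt{1+\epsilon}\,(\bz,\bH)$, by running the procedure of Step~1 on each.
By Lemma~\ref{lem:cond}, the conditional law of the matrix given the transcript is the same in both cases.
Each transcript is generated, step by step, by at most $CKT$ fresh centered Gaussian variables, whose variances in the two cases have the ratio $1+\epsilon$.
Each variable contributes at most $\epsilon^2/4$ to the relative entropy.
By the chain rule, the total is at most $CKT\epsilon^2\le CK^{-\delta/5}$, and by Pinsker's inequality the total variation distance tends to zero.

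Theorem~\ref{thm:valleys} and Lemma~\ref{lem:contract} thus apply to $(\bz,\tilde\bH)/\sqrt{1+\epsilon}$, with $\gamma=K^{\delta/3}$.
W.h.p., there is a set $\cS\subset\cM^K$ of at least $\exp(K^{\delta/4})$ candidates such that, for distinct $\bs,\bs'\in\cS$,
\begin{align}
\tilde F(\bs)&\le\min\tilde F+2\gamma,\label{eq:S1}\\
\norm{\tilde\bH(\bs-\bs')}&\le\norm{\bs-\bs'}-\kappa'\sqrt K/2.\label{eq:S2}
\end{align}

\emph{Step 4 (Conclusion):}
Work on the above events, and suppose that \eqref{eq:main} fails.
Since $\hat\cV\subset\cV$, some $\bs^0\in\cL_\gamma$ then has $\norm{\bP_\cV^\perp\bs^0}^2<\nu K$.
For $\bs\in\cS$, equations \eqref{eq:ridge}, \eqref{eq:stretched} and \eqref{eq:S1} give
\begin{align*}
F(\bs^\star)+c\epsilon\norm{\bP_\cV^\perp\bs}^2&\le\tilde F(\bs)\le\tilde F(\bs^0)+2\gamma\\
&\le F(\bs^\star)+3\gamma+C\epsilon\nu K.
\end{align*}
As $\gamma/\epsilon=o(K)$, every $\bs\in\cS$ satisfies $\norm{\bP_\cV^\perp\bs}^2\le C\nu K$.

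Now apply \eqref{eq:explored} to $\bd=\bP_\cV(\bs-\bs')$, on which $\bH$ and $\tilde\bH$ agree.
With \eqref{eq:S2} and the bounds on $\op{\tilde\bH}$ and $\op\bG$, we obtain
\[
\frac{\norm{\bG\tp(\bs-\bs')}}{\sqrt N}\ge\Big(\frac{\kappa'}2-C\sqrt\nu-o(1)\Big)\sqrt K\ge\frac{\kappa'}4\sqrt K
\]
for small $\nu$.
Let $\nu_0$ be given by Lemma~\ref{lem:rigid} for the parameters $(\delta/2,\ \delta/4,\ \kappa'/(4\sqrt\alpha),\ R)$, none of which depends on $\nu$ or on the detector.
If also $C\nu\le\nu_0$, then $\cS$ contradicts the conclusion of that lemma for $\bG$.
Hence \eqref{eq:main} holds w.h.p.
The remaining claims follow from $\hat\bx\in\hat\cV$ and $\norm{\hat\bx-\bs^\star}^2\le4R^2d_{\rm H}(\hat\bx,\bs^\star)$.
\end{proof}

\section{Conclusion}
At every fixed load and SNR, finding the ML solution of a Gaussian MIMO system, even up to a vanishing fraction of its symbols, takes $K^{1-o(1)}$ matrix--vector products.
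AMP with a hard slicer therefore differs from AMP with soft thresholding in a way that no Onsager coefficient can repair.
Although its iterates can be described by state evolution, they stay at linear distance from the minimizer of the underlying problem for $K^{1-\delta}$ iterations.
The obstruction is a family of distant, nearly tied candidates, which the boundary term forces to exist and which the span of so few queries cannot approximate.
It remains open whether the bound can be raised to $cK$, how $\nu$ depends on the SNR, and whether the same holds for best subset selection, the problem behind hard thresholding.

\end{document}
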